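# Counting Sources in Ergodic Gaussian Noise: Failure of Fixed Penalties and an Integral Test for Data-Driven Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian predictive density (BPD) criterion of Cho and Djurić is stated to be strongly consistent when the noise at each sensor is stationary, ergodic and Gaussian. We show that under these assumptions it can fail, and that no deterministic penalty repairs it. We then take the penalty per snapshot proportional to $\psi(W)$, where $W$ is the normalized peak of the periodogram and $\psi$ is an increasing bijection of $(0,1]$. On a uniform linear array with at least three sensors, this criterion is strongly consistent for all identifiable, jointly Gaussian, ergodic scenes if and only if
$$\int_1^\infty u^{-2}\log\frac1{\psi(e^{-u})}\,du<\infty .$$
Thus $\psi(w)=1/\log(e/w)$ works and no power of $w$ does. The same integral determines how small any data-based almost sure error bound for the sample covariance can be. A consistent variant of the criterion agrees with BPD with high probability when the spectrum is bounded. If the noise is Gaussian at each sensor but not jointly Gaussian, no detector is consistent.

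## I. Introduction

The number of sources seen by an array is usually detected by penalizing a likelihood computed from the sample covariance matrix. Wax and Kailath [2] introduced this approach for noncoherent sources, and Wax [3] gave a data term that also covers coherent ones. Cho and Djurić [1] kept that data term and derived a penalty smaller than the minimum description length (MDL) penalty. They assume stationary, ergodic Gaussian noise and state that their criterion is strongly consistent. Their proof invokes [3] and [4], which rest on the law of the iterated logarithm.

Ergodicity supplies no such law, because the ergodic theorem has no rate [5]. The later results known to us all assume some control of the rate. For independent data, the smallest order of a strongly consistent penalty is $\log\log M$, where $M$ is the sample size [6]. Noise with an unknown bounded spectrum has been treated for large arrays [7]. Self-normalization gives confidence intervals under long memory when the partial sums obey a limit theorem [8]. For general ergodic processes, many properties cannot be tested at all [9], [10]. We know of no source counter that has been proved consistent for all ergodic Gaussian signals and noise.

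This paper determines how far the consistency statement of [1] can be taken. A consistent criterion exists for the whole identifiable, jointly Gaussian, ergodic class, but its penalty must depend on the data. The key fact is that the sample covariance of a Gaussian process has an *observable* almost sure rate of convergence, however slow that rate is. We characterize the attainable rates by an integral test, with a lower bound that applies to all statistics.

Three classical ideas enter the proofs: Bourgain's uniform Wiener–Wintner theorem [11], Gaposhkin's comparison of time averages with the random spectral measure [12], and Spitzer's analysis of planar Brownian motion near a point [13]. Our integral is Spitzer's after a change of variables.

Section II formulates the problem. Section III presents the criterion and the main theorems. Section IV constructs the counterexamples, and Section V concludes. The consistency proofs are in the appendices.

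## II. Problem Formulation

A uniform linear array with a fixed number $N\ge2$ of sensors receives $q<N$ sources:
$$y_t=D(\theta)s_t+n_t,\qquad t=1,\dots,M. \tag{1}$$
The columns of $D(\theta)$ are $d(\theta_l)=(1,e^{i\theta_l},\dots,e^{i(N-1)\theta_l})^T$, with distinct $\theta_l\in[0,2\pi)$. The covariance of a snapshot is
$$\Sigma=D(\theta)R_{ss}D(\theta)^H+\sigma^2I, \tag{2}$$
where $\sigma^2>0$ and $R_{ss}$ has positive diagonal. It may be singular, so coherent sources are allowed. We write $\hat\Sigma_M=M^{-1}\sum_{t\le M}y_ty_t^H$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Let $\mathcal G$ be the class of zero-mean, stationary, ergodic, jointly circular Gaussian processes in $\mathbb C^N$ with nonsingular covariance. A *Gaussian scene* is a process in $\mathcal G$ whose covariance has the form (2). Signals and noise may have arbitrary temporal correlation.

Define a probability measure $\mu$ on the circle, and its concentration function $m$, by
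$$r(t)=\frac{E\,y_0^Hy_t}{\operatorname{tr}\Sigma}=\int e^{i\lambda t}d\mu(\lambda),\qquad m(n)=\max_\omega\mu\big([\omega-\tfrac1n,\omega+\tfrac1n]\big). \tag{3}$$
A stationary Gaussian process is ergodic exactly when $\mu$ has no atoms [14]. Hence $m(n)\downarrow0$, possibly very slowly.

Given $k$ candidate directions, let $U$ be an orthonormal basis for the span of their steering vectors. The data term of [1] and [3] is
$$C(\theta_{(k)};S)=\det(U^HSU)\Big(\frac{\operatorname{tr}S-\operatorname{tr}U^HSU}{N-k}\Big)^{N-k}. \tag{4}$$
Put $J_k(S)=\inf_{\theta_{(k)}}\log C(\theta_{(k)};S)-\log\det S$. We consider criteria
$$\hat q_M=\arg\min_{0\le k<N}\{J_k(\hat\Sigma_M)+T_M(k)\}, \tag{5}$$
where $T_M(k)$ is the penalty per snapshot. Ties and singular $\hat\Sigma_M$ may be resolved arbitrarily. For MDL, and by Stirling's formula for BPD, the increments $T_M(k+1)-T_M(k)$ are of exact order $(\log M)/M$.

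A scene is *identifiable* if $J_k(\Sigma)>0$ for all $k<q$. Lemma A.1 shows that this holds whenever $2q\le N$. It also holds for any $q<N$ if $R_{ss}$ is nonsingular and the $q$ largest eigenvalues of $\Sigma$ are simple.

A detector is *weakly consistent* if $\Pr(\hat q_M=q)\to1$. It is *strongly consistent* if almost surely $\hat q_M=q$ for all large $M$.

## III. Periodogram Peak Approach

A penalty works if it tends to zero and dominates $\|\hat\Sigma_M-\Sigma\|^2$. This error decays slowly when much power lies in a narrow band, and such a band tends to show in the periodogram.

Let $n$ be the largest power of two not exceeding $M$, and define
$$a_n(\omega)=\frac1n\sum_{t=1}^ny_te^{-i\omega t},\qquad A_n=\max_\omega\|a_n(\omega)\|^2,\qquad W_M=\frac{A_n}{\operatorname{tr}\hat\Sigma_n}. \tag{6}$$
Then $W_M\in(0,1]$ is a version of Fisher's statistic for hidden periodicities [15].

Throughout, $\psi$ is an increasing bijection of $(0,1]$ and $h(u)=-\log\psi(e^{-u})$. The decisive condition is
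$$\int_1^\infty\frac{h(u)}{u^2}\,du<\infty. \tag{7}$$
It holds for $h(u)=\log(1+u)$ and $h(u)=u/\log^2(e^2+u)$. It fails for $h(u)=u/\log(e+u)$ and for every power $\psi(w)=w^c$.

By Fubini's theorem, $\int_1^\infty(h(u)-h(1))u^{-2}du=\int_{h(1)}^\infty dv/h^{-1}(v)$. So for any $c>0$, (7) is equivalent to
$$\sum_{j\ge1}1/h^{-1}(cj)<\infty. \tag{8}$$

We first ask how well any statistic can bound the error of $\hat\Sigma_M$. Consider a sequence $\varepsilon_M=\varepsilon_M(y_1,\dots,y_M)$.

- It is a *valid bound* if, for every process in $\mathcal G$, almost surely $\|\hat\Sigma_M-\Sigma\|\le\varepsilon_M\operatorname{tr}\Sigma$ for all large $M$.
- It has *accuracy* $\psi$ if there is $m_0>0$ such that $\Pr\{\varepsilon_M\le\psi(m(M))\}\ge\frac12$ for every process in $\mathcal G$ and every $M$ with $m(M)\le m_0$.

**Theorem 1.**

(a) *If (7) holds, then for every process in $\mathcal G$, almost surely*
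$$\psi(W_M)\to0,\qquad\|\hat\Sigma_M-\Sigma\|=o(\psi(W_M)). \tag{9}$$
*Moreover, $\varepsilon_M=\psi(W_M^3)$ is a valid bound with accuracy $\psi$.*

(b) *If (7) fails, no valid bound has accuracy $\psi$.*

The actual error is almost surely $O(m(M)^{1/5})$ by Lemma A.2. Part (b) says that an observer who does not know the spectrum cannot certify any power of $m(M)$.

The corresponding criterion is (5) with
$$T_M(k)=\tfrac12k(k+1)\,\psi(W_M). \tag{10}$$

**Theorem 2.**

(a) *If (7) holds, the criterion (10) is strongly consistent for every identifiable Gaussian scene.*

(b) *If (7) fails and $N\ge3$, there is a source-free Gaussian scene with independent sensor noises in which, with positive probability, $\hat q_M\neq0$ infinitely often.*

(c) *For $\psi(w)=w^c$ with $0<c<1$, the criterion is nevertheless weakly consistent for every identifiable Gaussian scene.*

For independent snapshots, a penalty satisfying (7) is much heavier than the BPD penalty. This cost can be avoided. Let $\Pi_n(\omega)=n\|a_n(\omega)\|^2/\operatorname{tr}\hat\Sigma_n$, and consider the test
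$$\max_\omega\Pi_n(\omega)\le n^{1/3}\quad\text{and}\quad\int_0^{2\pi}\Pi_n(\omega)^2\frac{d\omega}{2\pi}\le3(\log n)^{1/4}. \tag{11}$$

**Theorem 3.** *Assume (7). Use the BPD decision when (11) holds, and the criterion (10) otherwise.*

(a) *This detector is strongly consistent for every identifiable Gaussian scene.*

(b) *If $\mu$ has density at most $B$ with respect to $d\lambda/2\pi$, the detector differs from BPD with probability at most $Ce^{-cM^{1/3}}$, where $C,c>0$ depend only on $N$ and $B$.*

Independent snapshots have $B=1$. In that case the bound is uniform in the signal-to-noise ratio, the directions and the source correlations.

Theorems 1(a), 2(a) and 2(c) are proved in Appendix A, and Theorem 3 in Appendix B. These proofs use the array geometry only through identifiability. Theorems 1(b) and 2(b) are proved in Section IV-B.

## IV. Counterexamples

### A. Deterministic penalties

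**Theorem 4.** *Let $T_M(k)$ be deterministic, and suppose that (5) is weakly consistent for every one-source Gaussian scene with independent snapshots. Then there is a source-free Gaussian scene, whose sensor noises are independent copies of one process, in which $\Pr(\hat q_M=0)\to0$. For BPD and MDL one may take $r(t)=(1+|t|)^{-\beta}$ with any $0<\beta<\frac12$.*

*Proof.* Let $\Delta_M=T_M(1)-T_M(0)$. Consistency for a one-source scene gives $\limsup\Delta_M\le J_0(\Sigma)$. Letting the source power tend to zero gives $\limsup\Delta_M\le0$.

Choose $M_1<M_2<\cdots$ such that $\Delta_M\le8^{-l}$ for $M\ge M_l$. Choose $\gamma_l\in(0,1)$ with $\gamma_l^{M_{l+1}}\ge\frac12$. The correlation function $r(t)=\sum_{l\ge1}2^{-l}\gamma_l^{|t|}$ decreases to zero, and $r(M)\ge2^{-l-1}$ for $M\le M_{l+1}$. Therefore
$$\max(\Delta_M,0)=o(r(M)^2). \tag{12}$$
For BPD and MDL, (12) also holds for $(1+|t|)^{-\beta}$, which is a mixture of such exponentials. Give the sensors independent noises with correlation $r$.

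Put $x(\theta)=d(\theta)^H\hat\Sigma_Md(\theta)/\operatorname{tr}\hat\Sigma_M$. From (4),
$$J_0-J_1=\max_\theta G(x(\theta)),\qquad G(x)=-\log x-(N-1)\log\frac{N-x}{N-1}.$$
Here $G(1)=G'(1)=0$ and $G''\ge N^{-2}$ on $(0,N)$. One Fourier coefficient of $x(\theta)-1$ is $(\hat\Sigma_M)_{1N}/\operatorname{tr}\hat\Sigma_M$. Hence
$$J_0-J_1\ge\frac{|(\hat\Sigma_M)_{1N}|^2}{2N^2(\operatorname{tr}\hat\Sigma_M)^2}. \tag{13}$$

The largest eigenvalue of $\Gamma=(r(s-t))_{s,t\le M}$ is at least $Mr(M)$. Given the vector $v$ of samples at sensor 1, $(\hat\Sigma_M)_{1N}$ is circular Gaussian with variance $v^H\Gamma v/M^2$. Keeping only the top eigenvector of $\Gamma$ gives $|(\hat\Sigma_M)_{1N}|^2\ge r(M)^2E_1E_2$, where $E_1,E_2$ are standard exponential variables.

Since $\operatorname{tr}\hat\Sigma_M\to N$, (12) and (13) show that $J_0-J_1>\Delta_M$ with probability tending to one. Q.E.D.

### B. Necessity of the integral condition

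Suppose that (7) fails. We build a noise from many components with very different time scales. At any sample size the slow components look constant. Their sum occasionally almost vanishes, which hides their power from the observer.

**Step 1: a Brownian lemma.** For $j\ge0$ put $U_j=1+h^{-1}(3j)$ and $L_j=\lceil e^{U_j}\rceil$. By (8) and monotonicity, $\sum_{j\text{ even}}1/U_j=\infty$.

Divide each interval $(2^{-j-1},2^{-j}]$ into $L_j$ equal parts. List the right endpoints as $1=\tau_1>\tau_2>\cdots$, and put $w_l=\tau_l-\tau_{l+1}$. Say that $l$ is in block $j$ if $\tau_l\in(2^{-j-1},2^{-j}]$. In that case $2w_l=2^{-j}/L_j\le e^{-U_j}$. So $w_l$ is nonincreasing, and
$$w_l=o(\tau_l),\qquad\psi(2w_l)\le e^{-3j}=o(\tau_l^2). \tag{14}$$

Let $(\beta_l)$ have the law of $(\mathcal B(\tau_l))$, where $\mathcal B$ is complex Brownian motion with $E|\mathcal B(\tau)|^2=\tau$.

**Lemma 1.** *Let $F_l\subset\{|\beta_l|^2\le2w_l\}$ be events with $\Pr(F_l)\ge w_l/(4\tau_l)$ for all large $l$. Then infinitely many $F_l$ occur with positive probability.*

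*Proof.* Let $Y_j$ count the $F_l$ that occur in block $j$. Then $EY_j\ge\frac18$ for large $j$. Bounding Gaussian densities by their maxima gives, for $l<l'$,
$$\Pr(F_l)\le\frac{2w_l}{\tau_l},\qquad\Pr(F_l\cap F_{l'})\le\frac{2w_{l'}}{\tau_{l'}}\cdot\frac{2w_l}{\tau_l-\tau_{l'}}.$$
The sum of $2w_l/\tau_l$ over a block is at most 2. Within a block the last factor is $2/(l'-l)$, so $EY_j^2\le2+8(1+\log L_j)\le CU_j$. For distinct even blocks, $\tau_l-\tau_{l'}\ge\tau_l/2$, so $EY_jY_{j'}\le8$.

Take a finite set of arbitrarily large even $j$ with $H=\sum1/U_j\ge1$, and put $Y=\sum Y_j/U_j$. Then
$$\Pr(Y>0)\ge\frac{(EY)^2}{EY^2}\ge\frac{H^2/64}{CH+8H^2}\ge\frac1{64(C+8)}.$$
This bound does not depend on how large the indices are. Q.E.D.

**Step 2: the noise.** Let $\xi_1,\xi_2,\dots$ be independent stationary circular Gaussian sequences with correlations $\gamma_l^{|t|}$, with $\xi_1$ white. Sensor 1 receives $\sum_l\sqrt{w_l}\,\xi_l(t)$. The other sensors receive independent white noises of unit variance. For any $\gamma_l\in[0,1)$ this is a source-free Gaussian scene with $\Sigma=I$.

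Let $z^{(l)}$ be the process obtained by deleting $\xi_l,\xi_{l+1},\dots$, and let $e_1$ be the first coordinate vector. For $l\ge2$, $z^{(l)}$ is in $\mathcal G$ and has covariance $I-\tau_le_1e_1^H$. Define $\beta_l$ and $\zeta^{(l)}_t$ by
$$\beta_l=\sum_{l'\ge l}\sqrt{w_{l'}}\,\xi_{l'}(1),\qquad y_t=z_t^{(l)}+(\beta_l+\zeta_t^{(l)})e_1. \tag{15}$$
The sequence $(\beta_l)$ has the law required in Lemma 1, and $\beta_l$ is independent of $z^{(l)}$.

Set $M_1=1$. Given $\gamma_1,\dots,\gamma_{l-1}$, choose a power of two $M_l>M_{l-1}$ with two properties:

1. The unnormalized spectral measure of $z^{(l)}$ gives mass at most $w_l$ to every arc of length $2/M_l$.
2. With probability at least $1-2^{-l}$, the covariance error and $\max_\omega\|a_{M_l}(\omega)\|$, both computed from $M_l$ snapshots of $z^{(l)}$, are at most $w_l^2$.

This is possible by the absence of atoms, the ergodic theorem and (A.5) below. Then choose $\gamma_l<1$ with $2M_l(1-\gamma_l^{M_l})\le2^{-l}w_l^4$. Since $M_l$ increases and $w_l$ does not,
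$$E\sum_{t\le M_l}|\zeta_t^{(l)}|^2\le2^{-l}w_l^4. \tag{16}$$
Markov's inequality and the Borel–Cantelli lemma now give, almost surely for large $l$,
$$\hat\Sigma_{M_l}=I-(\tau_l-|\beta_l|^2)e_1e_1^H+O(w_l^2),\qquad A_{M_l}^{1/2}\le|\beta_l|+2w_l^2. \tag{17}$$

**Step 3: proof of Theorem 2(b).** Apply Lemma 1 to $F_l=\{|\beta_l|^2\le2w_l\}$, which has probability $1-e^{-2w_l/\tau_l}$. If $F_l$ occurs and $l$ is large, (17) gives $W_{M_l}\le2w_l$. By (14), $T_{M_l}(2)=o(\tau_l^2)$.

For $S=I-xe_1e_1^H$ and the orthogonal steering vectors $d(0)$ and $d(2\pi/N)$, (4) gives
$$\frac{C(\theta_{(2)};S)}{(\operatorname{tr}S/N)^N}=1-\Big(\frac x{N-x}\Big)^2.$$
On $F_l$ we have $x=\tau_l-|\beta_l|^2\sim\tau_l$, and the remainder in (17) is $o(\tau_l^2)$. Thus $J_0-J_2\ge(1-o(1))\tau_l^2/N^2$, and the criterion prefers two sources to none. Q.E.D.

**Step 4: proof of Theorem 1(b).** Let $\varepsilon_M$ have accuracy $\psi$. For $b\in\mathbb C$, let $\varphi_l(b)$ be the probability that $\varepsilon_{M_l}\le\psi(2w_l)$ when the data are $z_t^{(l)}+be_1$.

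The first coordinate of $z^{(l)}$ contains white noise of variance $w_1$. Adding a fixed sequence $\zeta$ to it changes its law by at most $\|\zeta\|/\sqrt{w_1}$ in total variation. By the choice of the $\gamma_l$, each of the following pairs is therefore within $O(w_l^2)$ in total variation on the first $M_l$ snapshots:

- $z^{(l+1)}$ and $z^{(l)}+\sqrt{w_l}\,\xi_l(1)e_1$;
- $(\beta_l,y)$ and $(\beta_l,z^{(l)}+\beta_le_1)$.

The process $z^{(l+1)}$ has total power at least 1, so its concentration function satisfies $m(M_l)\le2w_l$. Accuracy for this process gives
$$\int_{\mathbb C}\varphi_l(b)\frac{e^{-|b|^2/w_l}}{\pi w_l}\,db\ge\tfrac12-o(1).$$
The region $|b|^2>2w_l$ contributes at most $e^{-2}$. Hence $\int_{|b|^2\le2w_l}\varphi_l(b)\,db\ge\pi w_l/3$ for large $l$.

Now let $F_l=\{|\beta_l|^2\le2w_l,\ \varepsilon_{M_l}(y)\le\psi(2w_l)\}$. For large $l$, the second comparison gives
$$\Pr(F_l)\ge\frac{e^{-2w_l/\tau_l}}{\pi\tau_l}\cdot\frac{\pi w_l}3-O(w_l^2)\ge\frac{w_l}{4\tau_l}.$$
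By Lemma 1, infinitely many $F_l$ occur with positive probability. Along them, $\varepsilon_{M_l}=o(\tau_l^2)$ by (14), whereas $\|\hat\Sigma_{M_l}-\Sigma\|\sim\tau_l$ by (17). So the bound is not valid. Q.E.D.

### C. Noise that is not jointly Gaussian

Call a stationary ergodic vector noise *marginally white Gaussian* if each sensor receives an i.i.d. $\mathcal{CN}(0,\sigma^2)$ sequence and different sensors are uncorrelated at all lags. The next proof uses the diagonal method of [9], [10].

**Theorem 5.** *Let $\hat q_M(y_1,\dots,y_M)$ be any detector that is weakly consistent whenever one i.i.d. Gaussian source is received in independent, marginally white Gaussian noise. Then for some such noise, with no source present, $\limsup_M\Pr(\hat q_M=1)=1$.*

*Proof.* Take the following independent processes. The vectors $g_t$ are i.i.d. $\mathcal{CN}(0,I)$, and the scalars $s_j(t)$ are i.i.d. $\mathcal{CN}(0,1)$. Each $\vartheta_j(t)$ is a stationary Markov chain on $\{2\pi l/N:0\le l<N\}$, redrawn uniformly with probability $p_j>0$ at each step. Put
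$$n_t=g_t+\sum_{j\ge1}\sqrt{\epsilon_j}\,s_j(t)\,d(\vartheta_j(t)),$$
and let $n^{(j)}$ keep only the first $j$ terms of the sum.

Given the chains, the snapshots are independent Gaussian vectors whose covariances have the same constant diagonal. Also $E\,d(\vartheta_j)d(\vartheta_j)^H=I$. A product of mixing processes is mixing, so $n$ and every $n^{(j)}$ are marginally white Gaussian.

Set $\epsilon_1=1$ and $M_0=1$. Suppose that $\epsilon_1,\dots,\epsilon_j$ and $p_1,\dots,p_{j-1}$ are chosen. If $\vartheta_j$ is frozen, $n^{(j)}$ is one source in the noise $n^{(j-1)}$. Choose $M_j>M_{j-1}$ such that $\Pr(\hat q_{M_j}=1)\ge1-1/j$ for all $N$ frozen values. Then put
$$p_j=\frac1{jM_j},\qquad\epsilon_{j+1}=\min\Big\{\frac{\epsilon_j}2,\frac1{jN\sqrt{M_j}}\Big\}.$$
The chain $\vartheta_j$ is redrawn by time $M_j$ with probability at most $1/j$. So under $n^{(j)}$ we have $\Pr(\hat q_{M_j}=1)\ge1-2/j$.

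Given all the chains, each snapshot of $n^{(j)}$ has covariance at least $I$. Passing to $n$ adds a positive semidefinite matrix of norm at most $2N\epsilon_{j+1}$. The Kullback–Leibler divergence over $M_j$ snapshots is thus at most $2M_jN^2\epsilon_{j+1}^2$. By Pinsker's inequality, the total variation distance is at most $1/j$. Under $n$, therefore, $\Pr(\hat q_{M_j}=1)\ge1-3/j$. Q.E.D.

## V. Conclusions

Strong consistency can be attained for all identifiable, jointly Gaussian, ergodic scenes, while keeping the BPD decisions with high probability when the spectrum is bounded. No deterministic penalty attains it, and without joint Gaussianity no detector does.

Condition (7) is the exact limit for almost sure error bounds on the sample covariance, among all statistics. For detection, we proved it necessary only within the family (10), using sensors with different noise spectra. Whether a common noise spectrum permits a lighter penalty is left open. Our consistency results are asymptotic, and we make no claim about performance on short records.

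## Appendix A: Proof of Consistency

All statistics are scale invariant, so we take $\operatorname{tr}\Sigma=1$. Constants $C$ depend only on $N$. Part (a) of the first lemma is the standard argument of [3], [4].

**Lemma A.1.**

(a) *Let $\Sigma$ be identifiable. Along any sequence of sample sizes, suppose that the penalty increments are positive and of exact order $\alpha_M\to0$, and that $\|\hat\Sigma_M-\Sigma\|^2=o(\alpha_M)$. Then eventually $\hat q_M=q$.*

(b) *The two conditions given in Section II imply identifiability.*

*Proof.* By Fischer's inequality and the arithmetic–geometric mean inequality, $C(\theta_{(k)};S)\ge\det S$. Equality holds exactly when $S$ acts as a scalar on the orthogonal complement of the range of $U$. Each $J_k$ is continuous, because the set of all $k$-dimensional subspaces is compact.

(a) At the true directions, $\log C-\log\det S$ is smooth, nonnegative and zero at $\Sigma$. So $J_q(\hat\Sigma_M)=O(\|\hat\Sigma_M-\Sigma\|^2)=o(\alpha_M)$. Orders $k>q$ lose because of their penalty. Orders $k<q$ lose because $J_k(\hat\Sigma_M)\to J_k(\Sigma)>0$.

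(b) Suppose that $J_k(\Sigma)=0$ with $k<q$. By compactness, $\Sigma$ is scalar on a limit $V$ of such complements. Since $\dim V>N-q\ge1$, this is impossible under the eigenvalue condition.

Now let $2q\le N$. Identify a vector $c$ with the polynomial for which $c(e^{i\theta})=c^Hd(\theta)$. Then $V$ consists of the multiples of degree less than $N$ of a monic polynomial $f$ of degree $k$. Some true $e^{i\theta_l}$ is not a root of $f$. Both $f\prod_{l'}(z-e^{i\theta_{l'}})$ and $f\prod_{l'\ne l}(z-e^{i\theta_{l'}})$ lie in $V$. Their Rayleigh quotients are $\sigma^2$ and more than $\sigma^2$, a contradiction. Q.E.D.

We next collect some estimates, valid for every positive integer $n$. Let $K_n(\lambda)=n^{-1}\sum_{t=1}^ne^{i\lambda t}$. Then $|K_n(\lambda)|\ge\frac12$ for $|\lambda|\le1/n$, and for $|\lambda|\le\pi$,
$$\big|K_n(\lambda)-\mathbf 1\{|\lambda|\le1/n\}\big|\le\pi\min\{n|\lambda|,(n|\lambda|)^{-1}\}. \tag{A.1}$$
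Averaging over arcs, and covering long arcs by short ones, gives
$$m(n)\ge\frac1{\pi n},\qquad m(n')\le\lceil n/n'\rceil\,m(n)\quad(n'\le n). \tag{A.2}$$

Cutting the circle into arcs of length at most $2/n$ gives $\int|K_n(\lambda-\omega)|^2d\mu(\lambda)\le Cm(n)$. Hence $E\|a_n(\omega)\|^2\le Cm(n)$, and the Gaussian fourth-moment formula yields
$$E\|\hat\Sigma_n-\Sigma\|^2=\frac1{n^2}\sum_{s,t\le n}|r(s-t)|^2=\iint|K_n(\lambda-\lambda')|^2d\mu\,d\mu\le Cm(n). \tag{A.3}$$

At a frequency attaining $m(n)$, some coordinate of $a_n$ has variance at least $m(n)/(4N)$. Therefore
$$\Pr\{A_n\le\delta\,m(n)\}\le4N\delta. \tag{A.4}$$

Finally, we use the uniform Wiener–Wintner theorem [11]. It states that if $X_t$ is a stationary, ergodic, square-integrable sequence whose spectral measure has no atoms, then $\sup_\omega|n^{-1}\sum_{t\le n}X_te^{-i\omega t}|\to0$ almost surely. Applied to each sensor, it gives
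$$A_n\to0\quad\text{almost surely}. \tag{A.5}$$

Since $m$ may decay arbitrarily slowly, we group the sample sizes by the value of $m$. Let $\mathcal M_j=\{M:e^{-j-1}<m(M)\le e^{-j}\}$. Each $\mathcal M_j$ is finite, but there is no bound on its size.

**Lemma A.2.** *Almost surely, $\|\hat\Sigma_M-\Sigma\|=O(m(M)^{1/5})$.*

*Proof.* Let $j$ be large with $\mathcal M_j\neq\emptyset$. Put $M_*=\min\mathcal M_j$ and $\ell=\lceil M_*e^{-j/2}\rceil$. By (A.2), $\ell\le2M_*e^{-j/2}$ and $m(\ell)\le2e^{-j/2}$.

Let $f_t=y_ty_t^H-\Sigma$ and $g_t=\ell^{-1}\sum_{s=0}^{\ell-1}f_{t+s}$. By (A.3), $E\|g_t\|\le Ce^{-j/4}$. The maximal ergodic inequality gives
$$\Pr\Big\{\sup_M\frac1M\sum_{t\le M}\|g_t\|>e^{-j/5}\Big\}\le Ce^{-j/20},$$
which is summable in $j$.

For $M\ge M_*$, the sum $\sum_{t\le M}(f_t-g_t)$ involves at most $2\ell$ of the terms $f_1,\dots,f_{2M}$, with coefficients in $[-1,1]$. By Cauchy–Schwarz,
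$$\Big\|\frac1M\sum_{t\le M}(f_t-g_t)\Big\|\le2\Big(\frac\ell M\Big)^{1/2}\Big(\sup_n\frac1n\sum_{t\le n}\|f_t\|^2\Big)^{1/2}.$$
The supremum is almost surely finite, so this is $O(e^{-j/4})$. The Borel–Cantelli lemma completes the proof. Q.E.D.

The main step is to show that the periodogram peak cannot become too small at any power of two in $\mathcal M_j$.

**Lemma A.3.** *Let $u_j$ increase, with $\sum1/u_j<\infty$ over large $j$. Almost surely, for all large $j$, every power of two $n\in\mathcal M_j$ satisfies $A_n\ge e^{-u_j}$.*

*Proof.* The hypotheses imply $u_j/j\to\infty$.

We first recall a hitting estimate of the kind used in [13]. For $L>1$ and $0<x<1$,
$$\Pr\Big\{\min_{1\le\tau\le L}|\mathcal B(\tau)|\le x\Big\}\le\frac{4L}{\log(1/x)}. \tag{A.6}$$
Indeed, the expected time spent in the disc of radius $2x$ during $[1,L+1]$ is at most $4Lx^2$. After a hit, the expected time spent there in the next unit of time is at least $\int_{x^2}^1x^2(2s)^{-1}ds=x^2\log(1/x)$.

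In the rest of the proof, $n$ ranges over the powers of two in $\mathcal M_j$, and $n_*$ is the largest of them. Let $\omega$ attain $m(n_*)$, and put $I_n=[\omega-1/n,\omega+1/n]$. Some sensor $p$ has spectral measure $\mu_p$ with $\mu_p(I_{n_*})\ge\tau_0:=e^{-j-1}/N$. The arcs are nested, so for every $n$,
$$\tau_0\le\mu_p(I_n)\le eN\tau_0. \tag{A.7}$$

Write $y_{t,p}=\int e^{i\lambda t}dZ(\lambda)$, where $Z$ is a circular Gaussian random measure with independent values on disjoint sets. Put
$$x_n=\int K_n(\lambda-\omega)\,dZ(\lambda),\qquad b_n=Z(I_n),\qquad v_n=E|x_n-b_n|^2.$$
Then $A_n\ge|x_n|^2$ and $E|x_n|^2\ge\tau_0/4$. The family $(b_n)$ has the law of $(\mathcal B(\mu_p(I_n)))$. Squaring (A.1) and summing over powers of two gives $\sum_nv_n\le C$, as in [12].

Let $\delta=e^{-u_j/2}$. If $|x_n|\le\delta$ for some $n$, one of three events occurs.

1. Some $n$ with $v_n>\delta$ has $|x_n|\le\delta$. There are at most $C/\delta$ such $n$, and each has probability at most $4\delta^2/\tau_0$. The total is at most $C\delta/\tau_0$.
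2. Some $n$ with $v_n\le\delta$ has $|x_n-b_n|>\delta^{1/8}$. By fourth moments, this has probability at most $\sum_{v_n\le\delta}2v_n^2\delta^{-1/2}\le C\delta^{1/2}$.
3. Some $n$ has $|b_n|\le2\delta^{1/8}$. By (A.6), (A.7) and Brownian scaling, this has probability at most $C/(u_j/16-j/2-C)$ for large $j$.

Since $u_j/j\to\infty$, all three bounds are summable in $j$. Q.E.D.

*Proof of Theorem 1(a).* By (8), Lemma A.3 applies to $u_j=h^{-1}(j/6)-1$. Let $n$ be as in (6), with $n\in\mathcal M_j$. Almost surely, for large $M$ we have $\operatorname{tr}\hat\Sigma_n\le e$, so $W_M\ge e^{-u_j-1}$ and $\psi(W_M)\ge e^{-j/6}$. Lemma A.2 gives $\|\hat\Sigma_M-\Sigma\|=O(e^{-j/5})$. Together with (A.5), this proves (9).

The function $w\mapsto\psi(w^3)$ also satisfies (7), so $\psi(W_M^3)$ is a valid bound. For its accuracy, note that $\|a_n\|^2$ is a trigonometric polynomial with fewer than $2n$ terms. Also $E\|a_n\|^4\le2(E\|a_n\|^2)^2$ and $n\int E\|a_n\|^2\,d\omega/2\pi=1$. Hence
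$$EA_n^2\le2n\int E\|a_n(\omega)\|^4\frac{d\omega}{2\pi}\le Cm(n)\le2Cm(M).$$
With (A.3) and Markov's inequality, this gives $\Pr\{W_M^3>m(M)\}\le Cm(M)^{1/3}$. That is at most $\frac12$ when $m(M)$ is small. Q.E.D.

*Proof of Theorem 2(a) and (c).* Part (a) follows from (9) and Lemma A.1.

For (c), (A.3) and (A.4) give $\|\hat\Sigma_M-\Sigma\|^2/W_M^c=O_P(m(n)^{1-c})$, which tends to zero. Also $W_M\to0$ by (A.5). Every subsequence thus has a further subsequence along which Lemma A.1 applies almost surely. Q.E.D.

## Appendix B: Proof of Theorem 3

We again take $\operatorname{tr}\Sigma=1$, and $n$ ranges over the powers of two. Let $\mathbf y=(y_1,\dots,y_n)$, and let $\Lambda_n$ be the largest eigenvalue of its covariance matrix.

For $f(\lambda)=\sum_{t\le n}c_te^{i\lambda t}$, Gallagher's large sieve argument [16] starts from
$$|f(\lambda)|^2\le\int_{\lambda-1/n}^{\lambda+1/n}\Big(\frac n2|f|^2+2|ff'|\Big).$$
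Integrating against $\mu$ gives $\int|f|^2d\mu\le Cn\,m(n)\sum|c_t|^2$. Applying this to each sensor gives $\Lambda_n\le Cn\,m(n)$.

Define
$$X_n=\Big(\int n^2\|a_n(\omega)\|^4\frac{d\omega}{2\pi}\Big)^{1/4},\qquad S_n=\sum_{|t|\le n/2}|r(t)|^2.$$
The variable $X_n$ is a norm of $\mathbf y$ and is at most $n^{-1/4}\|\mathbf y\|$. Gaussian concentration for Lipschitz functions therefore gives
$$\Pr\{|X_n-EX_n|>x\}\le2\exp(-cx^2n^{1/2}/\Lambda_n). \tag{B.1}$$
By Jensen's inequality and Parseval's identity,
$$EX_n^4\ge\sum_{|t|<n}(1-|t|/n)^2|r(t)|^2\ge S_n/4. \tag{B.2}$$

(a) By Theorem 2(a), it suffices to show that BPD is eventually correct at those $M$ for which (11) holds.

By (A.4) and the Borel–Cantelli lemma, almost surely $m(n)\le A_n\log^2n$ for large $n$. So eventually the first condition in (11) implies $m(n)\le n^{-3/5}$.

For such $n$, the right side of (B.1) is at most $2\exp(-cx^2n^{1/10})$. Hence, almost surely, all large such $n$ satisfy $X_n\ge EX_n-1\ge(EX_n^4)^{1/4}-2$. With (B.2), the second condition in (11) then implies
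$$S_n\le C(\log n)^{1/4}. \tag{B.3}$$

Condition (B.3) is deterministic. Fix an $n$ that satisfies it, and let $f_t=y_ty_t^H-\Sigma$. A sum of $\ell\le2n$ consecutive terms $f_t$ splits into at most four sums of length at most $n/2$. By (A.3), its second moment is at most $4\ell S_n$. Moments of Gaussian quadratic forms are equivalent, so its fourth moment is at most $C\ell^2S_n^2$.

Decomposing $[1,M]$ into dyadic intervals gives
$$\Big(E\max_{M\le2n}\Big\|\sum_{t\le M}f_t\Big\|^4\Big)^{1/4}\le\sum_{\ell=1,2,4,\dots,2n}\Big(\frac{2n}\ell\,C\ell^2S_n^2\Big)^{1/4}\le C(nS_n)^{1/2}.$$
The square of the maximum therefore exceeds $n(\log n)^{7/8}$ with probability at most $C(\log n)^{-5/4}$. This is summable over powers of two.

Almost surely, then, $\|\hat\Sigma_M-\Sigma\|^2=o((\log M)/M)$ along the sample sizes that pass (11). Lemma A.1 applies to the BPD penalty.

(b) Now $\Lambda_n\le NB$, $nE\|a_n(\omega)\|^2\le B$ and $EX_n^4\le2B^2$. By Bernstein's inequality, $\max_\omega\|a_n(\omega)\|$ is at most twice the maximum over $8n$ equally spaced frequencies.

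Apply Gaussian concentration to $\|\mathbf y\|/\sqrt n$, to $X_n$, and to $\sqrt n\|a_n(\omega)\|$ at those frequencies. Outside an event of probability $Ce^{-cn^{1/3}}$, with constants depending on $N$ and $B$,
$$\operatorname{tr}\hat\Sigma_n\ge0.9,\qquad X_n^4\le2.4B^2,\qquad nA_n\le0.9\,n^{1/3}.$$
These imply (11) once $(\log n)^{1/4}\ge B^2$. Smaller $n$ are covered by enlarging $C$. Q.E.D.

## References

[1] C.-M. Cho and P. M. Djurić, "Detection and estimation of DOA's of signals via Bayesian predictive densities," *IEEE Trans. Signal Process.*, vol. 42, pp. 3051–3060, 1994. We follow the manuscript version.

[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[3] M. Wax, "Detection and localization of multiple sources via the stochastic signals model," *IEEE Trans. Signal Process.*, vol. 39, 1991.

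[4] L. C. Zhao, P. R. Krishnaiah and Z. D. Bai, "On detection of the number of signals in presence of white noise," *J. Multivariate Anal.*, vol. 20, 1986.

[5] U. Krengel, "On the speed of convergence in the ergodic theorem," *Monatsh. Math.*, vol. 86, 1978.

[6] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] J. Vinogradova, R. Couillet and W. Hachem, "Statistical inference in large antenna arrays under unknown noise pattern," *IEEE Trans. Signal Process.*, vol. 61, 2013. See also arXiv:1403.1243.

[8] S. Bai, M. S. Taqqu and T. Zhang, "A unified approach to self-normalized block sampling," *Stochastic Process. Appl.*, vol. 126, 2016.

[9] D. S. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, 1990.

[10] D. Ryabko, "Discrimination between B-processes is impossible," *J. Theoret. Probab.*, vol. 23, 2010.

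[11] J. Bourgain, "Double recurrence and almost sure convergence," *J. Reine Angew. Math.*, vol. 404, 1990. See also I. Assani, *Wiener Wintner Ergodic Theorems*, World Scientific, 2003, Ch. 2.

[12] V. F. Gaposhkin, "Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields," *Theory Probab. Appl.*, vol. 22, 1977.

[13] F. Spitzer, "Some theorems concerning 2-dimensional Brownian motion," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[14] G. Maruyama, "The harmonic analysis of stationary stochastic processes," *Mem. Fac. Sci. Kyushu Univ. Ser. A*, vol. 4, 1949.

[15] R. A. Fisher, "Tests of significance in harmonic analysis," *Proc. Roy. Soc. London Ser. A*, vol. 125, 1929.

[16] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.
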